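# Global Convergence of a Safeguarded Yule–Walker Algorithm for Circulant Rational Covariance Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picci and Zhu proposed a nonlinear Yule–Walker iteration for circulant rational covariance extension. It is known to converge locally for scalar data that admit a Schur solution. We show that it becomes globally convergent if each step is submitted to a Toeplitz positivity test and corrected when the test fails. The result covers $m$-dimensional processes with a scalar Schur numerator, every order $n$, every period $2N>2n$ and every Schur starting point. After $k$ steps the dual entropy functional is within $5m^2(n+1)/k$ of its minimum over unilateral models, and the limit matches the covariances whenever some such model does. If a Schur solution exists, only finitely many corrections occur and convergence is linear. Some safeguard is needed: for some order, an open set of feasible data and all large periods, the original algorithm fails to converge from its Levinson initialization.

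## I. Introduction

Rational covariance extension asks for an ARMA model with a prescribed numerator that reproduces finitely many covariance lags. On the integer line it can be solved by minimizing a convex functional [1]. For processes on a finite interval it becomes a circulant completion problem, whose variational theory is given in [2] for scalar processes and in [3] for vector processes with a scalar numerator.

In [4] Picci and Zhu wrote the problem as a nonlinear Yule–Walker equation and proposed to iterate this equation, with a spectral factorization after each step. Their main theorem states that, for feasible scalar data, the iterates converge when started close enough to the solution. A further proof of local convergence is given in [5], and the vector iteration is considered in [4], [6]. We know of no global convergence theorem for this iteration. Essentially the same step occurs in the discrete all-pole modeling of El-Jaroudi and Makhoul [7].

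Global results are available for other methods. These include a Newton algorithm [8] and the Pavon–Ferrante iteration [9] for related spectral approximation problems. The multiplicative gradient method [10] has an $O(1/k)$ rate for logarithmic objectives, with only logarithmic dependence on the dimension, but it updates a full Gram matrix rather than a spectral factor. The scalar Yule–Walker step is also a rank-one analogue of the $R\rho R$ iteration of quantum tomography, which can cycle [11] and can have spurious fixed points [12]. Those results do not concern spectral factorization, which is what causes the failures exhibited below.

In this paper we strengthen the theorem of [4] to a global one, at the price of one test per step and an occasional correction. The convergence theorem needs no feasibility assumption. Its error bound does not depend on the covariances, the numerator, the period or the starting point. For feasible data the algorithm eventually coincides with the original one, up to scaling.

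The paper is organized as follows. Section II states the problem, directly in the vector case. Section III gives an explicit region of attraction and rate for the unmodified iteration with feasible data. Section IV contains the safeguarded algorithm and the main result, Theorem 6. Section V shows that the original algorithm is not globally convergent and that small step sizes do not make it so. The Appendix constructs the attracting cycle used there.

### Symbols

We write $w=z^{-1}$ for the delay, $\mathbb T$ for the unit circle, $|\cdot|$ for the Frobenius norm, and $d=m(n+1)$. "Degree $n$" means degree at most $n$. A real matrix $A=[A_0\ \cdots\ A_n]$ with $d$ columns is identified with the polynomial
$$A(w)=\sum_{k=0}^nA_kw^k=AE(w),\qquad E(w)=[I_m\ \ wI_m\ \cdots\ w^nI_m]^\top .$$
A square polynomial is *Schur* if $\det A(w)\ne0$ for $|w|\le1$. On $\mathbb T$ we put $Q_A(w)=A(w)^*A(w)$.

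## II. The covariance extension problem for periodic vector processes

Let $1\le n<N\le\infty$. Let $\nu$ be the uniform probability measure on the $2N$-th roots of unity. For $N=\infty$, which corresponds to the integer line, let $\nu$ be normalized arc length. Fix a scalar Schur polynomial $b$ of degree $n$ and put $P=|b|^2$. We scale $b$ so that $d\mu=P\,d\nu$ is a probability measure.

The model $\sum_kA_ky(t-k)=\sum_kb_ke(t-k)$ on $\mathbb Z_{2N}$, driven by normalized white noise, has spectral density $PQ_A^{-1}$. The block-Toeplitz matrix of its first $n+1$ covariance lags is $T(Q_A)$, where
$$T(Q):=\int EQ^{-1}E^*\,d\mu .$$

**Problem 1.** Given $b$ and real $m\times m$ matrices $C_0,\dots,C_n$ whose symmetric block-Toeplitz matrix $T=[C_{k-j}]_{j,k=0}^n$ is positive definite, find a polynomial $A$ of degree $n$, invertible on $\operatorname{supp}\mu$, such that $T(Q_A)=T$.

As in [4], the problem is called *feasible* if it has a Schur solution.

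### The variational formulation

Let $\mathcal Q$ be the cone of $m\times m$ pseudo-polynomials of degree $n$ with real coefficients that are positive semidefinite on $\mathbb T$. Let $\mathcal Q_+$ consist of those that are positive definite on $\mathbb T$.

We use the matrix Fejér–Riesz theorem [13]. If $Q\in\mathcal Q$ and $\det Q\not\equiv0$, there is a unique real $A$ of degree $n$ such that $Q=Q_A$, $\det A(w)\ne0$ for $|w|<1$, and $A_0$ is lower triangular with positive diagonal. We call it the *outer factor* of $Q$. It is Schur exactly when $Q\in\mathcal Q_+$. It depends continuously on $Q$: along a convergent sequence the factors are bounded, and by Hurwitz's theorem each of their limit points is the outer factor of the limit.

Every $Q\in\mathcal Q$ can be written $E^*\Lambda E$ with a real $\Lambda\ge0$. The number $\langle C,Q\rangle:=\operatorname{tr}(\Lambda T)$ depends only on $Q$, because $T$ is block-Toeplitz. The dual entropy functional is
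$$\mathbb J(Q)=\langle C,Q\rangle-\int\log\det Q\,d\mu .$$
It is lower semicontinuous on $\mathcal Q$ by Fatou's lemma. Its sublevel sets are compact, since
$$\mathbb J(Q)\ge\lambda_{\min}(T)\operatorname{tr}\Lambda-m\log\big((n+1)\operatorname{tr}\Lambda\big).$$
It is strictly convex where finite, since $\operatorname{supp}\mu$ has more than $2n$ points. Hence it has a unique minimizer $\hat Q$ on $\mathcal Q$. We denote the outer factor of $\hat Q$ by $\hat A$ and put
$$\operatorname{gap}(Q)=\mathbb J(Q)-\mathbb J(\hat Q).$$
The following duality bound is of a standard kind; compare [10, Theorem 3.1].

**Lemma 2.** *If $Q\in\mathcal Q$ is positive definite on $\operatorname{supp}\mu$ and $T(Q)\le\lambda T$, then*
$$\operatorname{gap}(Q)\le\langle C,Q\rangle-m+m\log\lambda. \tag{1}$$
*If Problem 1 has a solution $A$, then $Q_A=\hat Q$, so $\hat A$ is also a solution.*

*Proof.* Write $\hat Q=E^*\Lambda E$ with $\Lambda\ge0$. Then
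$$\int\log\det(\lambda^{-1}Q^{-1}\hat Q)\,d\mu\le\lambda^{-1}\operatorname{tr}(\Lambda T(Q))-m\le\langle C,\hat Q\rangle-m,$$
which is (1). If $T(Q_A)=T$, then $\langle C,Q_A\rangle=m$, and (1) with $\lambda=1$ gives $\operatorname{gap}(Q_A)=0$. ∎

### The Yule–Walker step

For $A$ invertible on $\operatorname{supp}\mu$, let $F(A)=A\,T(Q_A)\,T^{-1}$. Equivalently,
$$VTF(A)^\top=\int V(w)A(w)^{-1}d\mu\qquad\text{for all }V\in\mathbb R^{m\times d}. \tag{2}$$
Taking $V=A$ shows that $F(A)$ has rank $m$. Also, $F(MA)=M^{-\top}F(A)$ for constant invertible $M$.

The *original algorithm* of [4] replaces $A$ by the outer factor of $Q_{DF(A)}$, where $D$ is an invertible scaling (called $\sigma^2$ in the scalar case).

For $A$ of rank $m$, put $\bar Q_A=A(w)^*(ATA^\top)^{-1}A(w)$. Then
$$\langle C,\bar Q_A\rangle=m,\qquad \bar Q_{MA}=\bar Q_A,\qquad \mathbb J(\bar Q_A)\le\mathbb J(Q_A). \tag{3}$$
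The last inequality is $\operatorname{tr}S-\log\det S\ge m$ for $S=ATA^\top$.

## III. The iteration near the solution

Throughout this section the problem is feasible. Thus $\hat A$ is Schur, $T(\hat Q)=T$ and $\hat AT\hat A^\top=I$.

For $X,V\in\mathbb R^{m\times d}$ put $\Delta_X(w)=X(w)\hat A(w)^{-1}$ and
$$\langle X,V\rangle=\operatorname{tr}(XTV^\top)=\int\operatorname{tr}(\Delta_X\Delta_V^*)\,d\mu,\qquad \|X\|^2=\langle X,X\rangle .$$
Let $\mathcal X$ be the subspace on which $XT\hat A^\top=\int\Delta_X\,d\mu$ vanishes. Every $A$ for which $M=AT\hat A^\top$ is invertible has the form $M(\hat A+X)$ with a unique $X\in\mathcal X$.

Define a self-adjoint operator $H$ on $\mathcal X$ by $\langle HX,V\rangle=\int\operatorname{tr}(\Delta_X\Delta_V)\,d\mu$, and set
$$\rho=\|H\|,\qquad\eta=1-\rho,\qquad\kappa=\max_{X\in\mathcal X,\ \|X\|=1}\ \max_{\operatorname{supp}\mu}|\Delta_X| . \tag{4}$$
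We have $1\le\kappa<\infty$, and $\kappa^2\le2N/\min P$ when $N$ is finite.

**Lemma 3.** $\rho<1$.

*Proof.* For $X\in\mathcal X$,
$$\int|\Delta_X\pm\Delta_X^*|^2d\mu=2\|X\|^2\pm2\langle HX,X\rangle. \tag{5}$$
If this vanishes, the degree-$n$ pseudo-polynomial $\hat A^*X\pm X^*\hat A$ vanishes on $\operatorname{supp}\mu$, hence on $\mathbb T$. Then $\Delta_X$ is analytic in the closed disc and equals $\mp\Delta_X^*$ on $\mathbb T$, so it is constant. Its mean is zero, so $X=0$. ∎

**Theorem 4.** *Assume feasibility, and let $A^{(0)}=M_0(\hat A+X_0)$ with $M_0$ invertible, $X_0\in\mathcal X$ and $\|X_0\|\le\eta/(4\kappa)$. For any invertible scalings, the original algorithm produces Schur polynomials $A^{(k)}=M_k(\hat A+X_k)$, $X_k\in\mathcal X$, with*
$$\|X_{k+1}\|\le(\rho+2\kappa\|X_k\|)\,\|X_k\|\le\tfrac{1+\rho}2\|X_k\| .$$

### Proof of Theorem 4

The proof rests on the next lemma, which is also needed in Section IV. For $X\in\mathcal X$ put
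$$\varphi(X)=\operatorname{gap}(\bar Q_{\hat A+X}),\qquad q(X)=\langle(I+H)X,X\rangle .$$
Note that $\eta\|X\|^2\le q(X)\le2\|X\|^2$.

**Lemma 5.** *Let $X\in\mathcal X$ and $\delta:=\kappa\|X\|\le\eta/4$. Then:*

*(a) $F(\hat A+X)=M(\hat A+X')$, where $M$ is invertible, $X'\in\mathcal X$ and $\|X'+HX\|\le2\delta\|X\|$.*

*(b) $|\varphi(X)-q(X)|\le2\delta\|X\|^2$.*

*(c) $\hat A+X$ is Schur.*

*Proof.* Write $\Delta=\Delta_X$ and $A=\hat A+X=(I+\Delta)\hat A$. On $\operatorname{supp}\mu$ we have $|\Delta|\le\delta\le1/4$, so $(I+\Delta)^{-1}=I-\Delta+R$ with $|R|\le\frac43|\Delta|^2$.

(a) By (2) with $V=\hat A$, the matrix $M=F(A)T\hat A^\top$ satisfies $|M-I|\le\frac43\delta^2\le\frac1{12}$. Let $W=F(A)-M\hat A\in\mathcal X$. For $V\in\mathcal X$, (2) gives
$$\langle W+HX,V\rangle=\int\operatorname{tr}(\Delta_VR)\,d\mu .$$
Hence $\|W+HX\|\le\frac43\delta\|X\|$ and $\|W\|\le\frac43\|X\|$. Finally $X'=M^{-1}W$ satisfies $\|X'-W\|\le\frac{12}{11}\cdot\frac43\delta^2\|W\|\le\frac12\delta\|X\|$.

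(b) We have
$$\varphi(X)=\log\det(I+XTX^\top)-2\int\operatorname{Re}\operatorname{tr}\log(I+\Delta)\,d\mu .$$
Expand both logarithms. The linear term vanishes and the quadratic terms sum to $q(X)$. The remainder is at most $\big(\frac{\delta^2}2+\frac{2\delta}{3(1-\delta)}\big)\|X\|^2\le2\delta\|X\|^2$.

(c) The ball in question is connected and its center gives the Schur polynomial $\hat A$. It therefore suffices to exclude zeros of $\det A$ on $\mathbb T$.

Suppose $u^*A(\zeta)=0$ with $u\neq0$ and $\zeta\in\mathbb T$. Then $\zeta\notin\operatorname{supp}\mu$. For a real skew-symmetric matrix $S$, let
$$Z(w)=uu^*\frac{\zeta+w}{\zeta-w}+\bar u\bar u^*\frac{\bar\zeta+w}{\bar\zeta-w}+S .$$
This function is skew-Hermitian on $\operatorname{supp}\mu$, and $V=ZA$ is a nonzero real polynomial of degree $n$.

Since $\Delta_V=Z(I+\Delta)$ and $\int\Delta\,d\mu=0$, we can choose $S$ so that $\int\Delta_V\,d\mu$ is symmetric. Splitting off this mean and applying (5) to the rest gives
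$$\int|\Delta_V+\Delta_V^*|^2d\mu\ge2\eta\|V\|^2 .$$
On the other hand, $\Delta_V+\Delta_V^*=Z\Delta+(Z\Delta)^*$ and $|Z\Delta|=|\Delta_V(I+\Delta)^{-1}\Delta|\le\frac\eta3|\Delta_V|$. Thus $2\eta\le4\eta^2/9$, which is false. ∎

A Schur polynomial $A$ differs from the outer factor of $Q_A$ by a constant orthogonal left factor. So by (a), (c) and induction, each step of the algorithm sends $X_k$ to $X_k'$, which lies in the same ball. This proves Theorem 4. ∎

## IV. The safeguarded algorithm and proof of convergence

The correction uses the Christoffel polynomial $K=E^*T^{-1}E\in\mathcal Q_+$. It satisfies
$$\langle C,K\rangle=d,\qquad T(K)\le T,\qquad Q_v\le K\ \text{ for every row }v\text{ with }vTv^\top=1. \tag{6}$$
The second relation holds because $T^{-1/2}EK^{-1}E^*T^{-1/2}$ is an orthogonal projection at each point of $\mathbb T$. The third holds because $v^\top v\le T^{-1}$.

To *normalize* $Q$ means to multiply it by $m/\langle C,Q\rangle$. This minimizes $\mathbb J$ on the ray through $Q$.

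**Algorithm** [Yule–Walker iteration with a positivity test]. Choose any Schur polynomial $A^{(0)}$, scaled so that $Q^{(0)}=Q_{A^{(0)}}$ is normalized. For $k=1,2,\dots$, with $Q=Q^{(k-1)}$:

1. *Yule–Walker step.* Compute $Y=\bar Q_{F(A^{(k-1)})}$.
2. *Test.* If $Y\in\mathcal Q_+$ and $(1+d/k)\,T-T(Y)$ is positive definite, put $Q^{(k)}=Y$ and go to step 4.
3. *Correction.* Put $t=2m/k$. Let the row $v$ maximize $v\,T(Q+tK)\,v^\top$ subject to $vTv^\top=1$. Normalize the candidates $K$, $Q+tK$, $Q+tQ_v$, and also $Y$ if $Y\in\mathcal Q_+$. Let $Q^{(k)}$ be one with the smallest value of $\mathbb J$.
4. *Factorization.* Let $A^{(k)}$ be the outer factor of $Q^{(k)}$.

Steps 1 and 4 are the original algorithm with a particular scaling. For finite $N$, the matrix in step 2 is obtained by FFT and can be tested by one Levinson–Whittle recursion.

The candidate $Q+tQ_v$ is a Frank–Wolfe step [14], except that its direction is computed at $Q+tK$ instead of $Q$. This shift makes the estimate below uniform, however close $Q$ is to being singular.

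**Theorem 6.** *Let $m\ge1$, $1\le n<N\le\infty$ and $T>0$, and let $b$ be a scalar Schur polynomial. For every Schur starting point the following hold.*

*(i) All iterates are Schur, $A^{(k)}\to\hat A$, and*
$$\operatorname{gap}(Q^{(k)})\le\frac{5m^2(n+1)}k,\qquad k\ge1. \tag{7}$$
*The limit solves Problem 1 whenever that problem has a solution.*

*(ii) If the problem is feasible, then, with $\rho<1$ and $\kappa$ as in (4),*
$$\operatorname{gap}(Q^{(k+1)})\le\frac{1+\rho}2\operatorname{gap}(Q^{(k)})\qquad\text{for all }\ k>\frac{2560\,m^2(n+1)\,\kappa^2}{(1-\rho)^5}. \tag{8}$$
*Moreover, step 3 is executed only finitely often, and $\limsup_k|A^{(k)}-\hat A|^{1/k}\le\rho$.*

### Proof of Theorem 6

We first show that one of the two additive corrections always makes progress.

**Lemma 7.** *Let $Q\in\mathcal Q_+$ be normalized, let $t>0$, and let $v$ be as in step 3. Then*
$$\min\{\operatorname{gap}(Q+tK),\ \operatorname{gap}(Q+tQ_v)\}\le\frac{m\operatorname{gap}(Q)+t^2d}{m+t}.$$

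*Proof.* Let $\lambda=v\,T(Q+tK)\,v^\top$, so that $T(Q+tK)\le\lambda T$. By (1) and (6),
$$\operatorname{gap}(Q+tK)\le td+m(\lambda-1). \tag{9}$$
Concavity of $\log\det$ and the inequality $Q_v\le K$ give, on $\mathbb T$,
$$\log\det(Q+tQ_v)-\log\det Q\ge t\,v(w)(Q+tQ_v)^{-1}v(w)^*\ge t\,v(w)(Q+tK)^{-1}v(w)^* .$$
The right side integrates to $t\lambda$, and $\langle C,Q_v\rangle=1$. Hence
$$\operatorname{gap}(Q+tQ_v)\le\operatorname{gap}(Q)-t(\lambda-1). \tag{10}$$
Averaging (9) and (10) with weights $t/(m+t)$ and $m/(m+t)$ eliminates $\lambda$ and gives the claim. ∎

*Proof of (i).* Every $Q^{(k)}$ is normalized and lies in $\mathcal Q_+$, so the iterates are defined and Schur. Put $g_k=\operatorname{gap}(Q^{(k)})$. We prove $g_k\le5md/k$ by induction.

If the test is passed, (1) gives $g_k\le m\log(1+d/k)\le md/k$.

Otherwise, (1) and (6) applied to $K/(n+1)$ give $g_k\le m\log(n+1)\le md$, which suffices for $k\le5$. For $k\ge6$, Lemma 7 and the induction hypothesis give
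$$g_k\le\frac k{k+2}\Big(\frac{5md}{k-1}+\frac{4md}{k^2}\Big)=\frac{md}k\cdot\frac{5k^2+4k-4}{k^2+k-2}\le\frac{5md}k .$$

This proves (7). Since $\mathbb J$ has compact sublevel sets and a unique minimizer, $Q^{(k)}\to\hat Q$. Continuity of the outer factor gives $A^{(k)}\to\hat A$. The last assertion follows from Lemma 2.

*Proof of (ii).* Let $r=\eta^2/(16\kappa)$ and $\gamma=\eta r^2/2=\eta^5/(512\kappa^2)$. By (3) and Lemma 5(b),
$$\operatorname{gap}(Q_{M(\hat A+X)})\ge\varphi(X)\ge\tfrac\eta2\|X\|^2\qquad\text{for }\|X\|\le r. \tag{11}$$

Let $U$ be the open set of matrices $M(\hat A+X)$ with $M$ invertible and $\|X\|<r$. A boundary point of $U$ of rank $m$ has the same form with $\|X\|=r$, so its gap is at least $\gamma$. The set $\{Q\in\mathcal Q_+:\operatorname{gap}(Q)<\gamma\}$ is convex and contains $\hat Q$. Its outer factors form a connected set of rank-$m$ matrices that contains $\hat A$ and avoids $\partial U$. They therefore all lie in $U$.

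For $k$ as in (8), inequality (7) gives $g_k<\gamma$. Hence $A^{(k)}=M_k(\hat A+X_k)$ with $\delta_k:=\kappa\|X_k\|<\eta^2/16$. By Lemma 5, the next Yule–Walker step gives $Y=\bar Q_{\hat A+X_k'}\in\mathcal Q_+$ with $\|X_k'\|\le\|X_k\|$. Whether or not the test is passed, $g_{k+1}\le\varphi(X_k')$.

Since $H$ commutes with $I+H$, we have $q(HX)\le\rho^2q(X)$. Lemma 5(a) therefore yields
$$q(X_k')^{1/2}\le(\rho+3\delta_k/\sqrt\eta)\,q(X_k)^{1/2}.$$
Together with Lemma 5(b) and (11), this gives
$$g_{k+1}\le\frac{1+2\delta_k/\eta}{1-2\delta_k/\eta}\Big(\rho+\frac{3\delta_k}{\sqrt\eta}\Big)^2g_k. \tag{12}$$
The factor is at most $\frac{1+\eta/8}{1-\eta/8}(1-\frac{3\eta}4)^2\le1-\frac\eta2$, which proves (8).

By (11), $\delta_k\to0$, so the factor in (12) tends to $\rho^2$. Using (11) again, $\limsup\|X_k\|^{1/k}\le\rho$. Consequently $T(Y)-T=O(\|X_k\|)$ decays geometrically, and the test is passed for all large $k$.

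From then on $A^{(k+1)}$ is the outer factor of $\bar Q_{\hat A+X'_k}$. This factor is a smooth function of $X_k'$, since it is obtained by scaling $\hat A+X_k'$ and triangularizing its constant coefficient. Thus $|A^{(k+1)}-\hat A|=O(\|X_k\|)$. ∎

## V. Failure of convergence without the safeguard

In this section $m=1$ and $\langle a,v\rangle=aTv^\top$. Equation (2) reads
$$\langle F(a),v\rangle=\int\frac va\,d\mu. \tag{13}$$
This defines $F$ for any nonzero finite positive measure $\mu$ on $\mathbb T$ that is symmetric under conjugation.

Scalings only multiply the iterates by constants, so we scale Schur polynomials to have $a(0)=1$. The original algorithm then iterates the map $\Psi$ that sends $a$ to the scaled outer factor of $|F(a)|^2$. This map is smooth where $F(a)$ has no zeros on $\mathbb T$, because $a\mapsto|a|^2$ has nonsingular Jacobian at Schur polynomials [4, Section IV].

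The initialization suggested in [4] is the Levinson polynomial. Up to a factor, it is the polynomial representing the functional $v\mapsto v(0)$.

**Theorem 8.** *There exist an order $n$, a nonempty open set of scalar data $(T,b)$ of that order, and an integer $N_0$ with the following property. For these data and $N_0\le N\le\infty$, Problem 1 is feasible, but the iterates of $\Psi$ started at or near the Levinson polynomial do not converge and stay at a positive distance from the solution.*

### Proof of Theorem 8

We begin with a general measure in place of $P\,d\nu$. The following lemma is proved in the Appendix.

**Lemma 9.** *For $n=3$ there are a Toeplitz matrix $T>0$ and a symmetric measure $\mu$ with the following properties. The orbit of the Levinson polynomial converges to a cycle of two distinct Schur polynomials, at which the Jacobian of $\Psi^2$ has spectral radius less than one. For every $a$ in the closure $\mathcal O$ of the orbit, $F(a)$ has no zeros on $\mathbb T$.*

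Call a compact set $\mathcal C$ of scaled Schur polynomials a *trap* if:

- its interior contains the Levinson polynomial and $\Psi(\mathcal C)$;
- $F(a)$ has no zeros on $\mathbb T$ for $a\in\mathcal C$;
- $\Psi$ has no fixed point in $\mathcal C$.

An orbit starting in a trap stays there and cannot converge. The solution is a fixed point, so it lies outside the trap. It suffices to construct a trap for admissible data.

*Step 1: a polynomial numerator.* The properties in Lemma 9 persist under $C^1$-small changes of $F$ near $\mathcal O$. The Fejér means of $\mu$, plus constants tending to zero, are positive pseudo-polynomials converging weakly to $\mu$. By (13), the corresponding maps $F$ converge in $C^1$ on compact sets of Schur polynomials.

We may therefore assume that $d\mu=P\,d\theta/2\pi$, with $P>0$ of some degree $p$.

Every neighborhood of $\mathcal O$ contains a trap. To build one, take small closed neighborhoods of the two cycle points, each mapped into the interior of the other. Then add small balls around the finitely many earlier points of the orbit, choosing them in reverse order.

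*Step 2: a formula for the step.* We must raise the order to at least $p$. For any order $n$, positive definite Toeplitz matrices are exactly the Toeplitz matrices of the densities $1/|L|^2$ with $L$ Schur of degree $n$, and $L/L(0)$ is the Levinson polynomial.

Put $\Theta=w^{n+1}L(1/w)/L(w)$. Let $j(a)\in\mathbb R^{p+1}$ list the first $p+1$ Taylor coefficients of $L/a$, and let $[\cdot]_+$ retain nonnegative powers of $w$. For $\xi\in\mathbb R^{p+1}$ define
$$g_\xi=\Big[P\sum_{k=0}^p\xi_kw^{-k}\Big]_+,\qquad h_\xi=[\bar\Theta g_\xi]_+,\qquad f_\xi=L\,(g_\xi-\Theta h_\xi).$$
Both $g_\xi$ and $h_\xi$ are polynomials of degree $p$.

The function $f_\xi/L$ is the orthogonal projection of $g_\xi$ onto $H^2\ominus\Theta H^2=\{v/L:\deg v\le n\}$. For $\xi=j(a)$ we have $g_\xi=[P\,\overline{L/a}]_+$, so
$$\langle f_\xi,v\rangle=\int g_\xi\,\overline{v/L}\,\frac{d\theta}{2\pi}=\int\overline{v/a}\,d\mu .$$
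Thus $F(a)=f_{j(a)}$. Writing $\psi(\xi)$ for the scaled outer factor of $|f_\xi|^2$, we obtain $\Psi=\psi\circ j$.

*Step 3: raising the order.* Apply Step 2 to the order-three data of Step 1. For $\xi\in j(\mathcal O)$, the pseudo-polynomial $|g_\xi|^2-|h_\xi|^2$ has mean $\int|f_\xi/L|^2d\theta/2\pi>0$, so it has finitely many zeros. Since $\mathcal O$ is countable, there is a nonreal $\zeta\in\mathbb T$ such that
$$|g_\xi(\zeta)|\ne|h_\xi(\zeta)|\quad\text{and}\quad f_\xi\text{ has no zeros on }\mathbb T \tag{14}$$
for all $\xi\in j(\mathcal O)$.

Condition (14) is open. Choose a trap $\mathcal C$ and a compact neighborhood $\Xi$ of $j(\mathcal C)$ such that (14) holds on $\Xi$ and $\psi(\Xi)\subset\mathcal C$. Then $j\circ\psi$ maps $\Xi$ into its interior. It has no fixed point $\xi$ there, since $\psi(\xi)$ would be a fixed point of $\Psi$ in $\mathcal C$.

Take $n=3+2\ell\ge p$. For $0<\lambda<1$ consider the order-$n$ data given by $P$ and
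$$L_\lambda=LU_\lambda,\qquad U_\lambda=\big((1-\lambda\zeta w)(1-\lambda\bar\zeta w)\big)^\ell ,$$
and mark the associated objects by $\lambda$. The polynomial $g_\xi$ is unchanged. The quotient $\Theta_\lambda/\Theta$ is unimodular on $\mathbb T$ and tends to $1$ as $\lambda\to1$, locally uniformly off $\{\zeta,\bar\zeta\}$.

Since $h_{\xi,\lambda}$ involves only finitely many Taylor coefficients of $\Theta_\lambda$, we have, uniformly on $\Xi$,
$$h_{\xi,\lambda}\to h_\xi,\qquad f_{\xi,\lambda}\to U_1f_\xi,\qquad\psi_\lambda(\xi)\to U_1\psi(\xi),\qquad j_\lambda\circ\psi_\lambda\to j\circ\psi .$$
The third limit uses continuity of the outer factor.

For $\lambda$ near $1$ and $\xi\in\Xi$, the function $g_\xi-\Theta_\lambda h_{\xi,\lambda}$ has no zeros on $\mathbb T$. On fixed small arcs around $\zeta$ and $\bar\zeta$, its two terms have different moduli by (14). Off these arcs it converges uniformly to $f_\xi/L\neq0$.

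Fix such a $\lambda$, close enough to $1$ that $j_\lambda\circ\psi_\lambda$ still maps $\Xi$ into its interior without fixed points. The open set of Schur polynomials $j_\lambda^{-1}(\operatorname{int}\Xi)$ contains the compact set $\psi_\lambda(\Xi)$. It also contains the new Levinson polynomial, whose image is $(L(0),0,\dots,0)\in j(\mathcal C)$. Any compact neighborhood of these two inside that open set is a trap of order $n$.

*Step 4: finite periods.* Now $P=|b|^2$ with $b$ Schur of degree $n$. A trap persists under uniformly small changes of $F$ and of the Levinson polynomial. The Riemann sums for (13) converge uniformly on the trap, so it persists for all nearby $(T,b)$ and all large $N$.

On the integer line, scalar data with $T>0$ and $P>0$ are always feasible [1]. The derivative of the moment map $Q\mapsto T(Q)$ at $\hat Q$ is nonsingular, because the form $R\mapsto\int R^2\hat Q^{-2}d\mu$ is positive definite. Small changes of $b$ and passage to large finite $N$ are $C^1$-small changes of this map near $\hat Q$. By the inverse function theorem, a solution in $\mathcal Q_+$ persists for all nearby data and all large $N$. ∎

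### Small steps

The damped step $a+t(F(a)-a)$ is a gradient step for $\mathbb J(|a|^2)$ in the metric $T$. One might hope that a small $t$ restores global convergence. In the periodic case it does not. Here polynomials are not rescaled.

**Proposition 10.** *Let $n=3$, $N=5$, $b=1$, $a_*=1+w+w^2$, and*
$$C_k=\int w^k|a_*|^{-2}d\nu-\varepsilon\cos(2\pi k/3),\qquad k=0,\dots,3 .$$
*For small $\varepsilon>0$ the problem is feasible and $a_*$ is not a solution. Nevertheless, there is a nonempty open set of Schur starting points from which the damped iteration with spectral factorization converges to $a_*$, for all steps $t_k\in(0,\frac14]$ with $\sum t_k=\infty$.*

*Proof.* Let $\zeta=e^{2\pi i/3}$, which is a zero of $a_*$ and is not on the grid. Put $Q_*=|a_*|^2$. By the implicit function theorem, the moment equations have a solution $Q_*+\varepsilon Q_1+O(\varepsilon^2)$, where $\int RQ_1Q_*^{-2}d\nu=R(\zeta)$ for all symmetric $R$ of degree 3. Taking $R=Q_1$ gives $Q_1(\zeta)>0$. So this solution is positive on $\mathbb T$ for small $\varepsilon>0$, and the problem is feasible.

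Clearly $T\neq T(Q_*)$. But $a_*(\zeta)=0$ implies $a_*T=a_*T(Q_*)$, that is, $F(a_*)=a_*$.

For $\varepsilon=0$, the derivative of $F(a)-a$ at $a_*$ is $-(I+H)$, where $\langle Hu,v\rangle=\int uv\,a_*^{-2}d\nu$. With $w=e^{i\theta}$ and $e=1-w^2$,
$$\frac w{a_*}=\frac1{1+2\cos\theta},\qquad\frac e{a_*}=\frac{-2i\sin\theta}{1+2\cos\theta}.$$
Hence $H=I$ on $\mathcal V=\operatorname{span}\{a_*,w\}$ and $He=-e$.

Summing over the ten grid points gives $\langle wa_*,e\rangle=-1$. The remaining eigenvector is therefore $g=wa_*+\ell e-x_0$, with $\ell>0$ and $x_0\in\mathcal V$. The real part of $(1+2\cos\theta)g/a_*$ is a quadratic in $\cos\theta$ with leading coefficient 2, and its imaginary part is $\sin\theta\,(1+2\cos\theta-2\ell)$. Neither vanishes on the whole grid, so $(I+H)g=\lambda g$ with $0<\lambda<2$.

Near $a_*$ write $a=(\alpha+\beta w)\big(\exp(y)-2w\cos\phi+\exp(-y)w^2\big)$. Spectral factorization replaces $y$ by $|y|$ and changes nothing else. Use the coordinates
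$$x=(\alpha-1)a_*+\sqrt3\,(\phi-\tfrac{2\pi}3)w+\beta x_0\in\mathcal V,\qquad\xi=\ell\lambda\beta,\qquad y .$$
To first order $a-a_*=x+\beta g+(y-\ell\beta)e$, so the linearized field is $(-2x,-\lambda\xi,-\xi)$.

Choose $0<\gamma<\lambda$ with $\lambda+3\gamma\le2$, and consider the set
$$0<\xi\le\xi_0,\qquad\|x\|\le\xi,\qquad0\le y\le\xi/2 .$$
For small $\varepsilon$ and $\xi_0$, a step of size $t\le1/4$ from this set changes the coordinates by $t(-2x,-\lambda\xi,-\xi)$, with an error of at most $t\gamma\xi$ in each. Before factorization, therefore,
$$(1-t\lambda-t\gamma)\xi\le\xi'\le(1-t\lambda+t\gamma)\xi,\qquad\|x'\|\le(1-2t+t\gamma)\xi\le\xi',$$
$$-\xi'/2\le-t(1+\gamma)\xi\le y'\le(\tfrac12-t+t\gamma)\xi\le\xi'/2 .$$
So the set is invariant, and $\xi\to0$ when $\sum t_k=\infty$. Its interior consists of Schur polynomials. ∎

## VI. Conclusion

The convergence theorem of Picci and Zhu cannot be made global for their algorithm as it stands. With a positivity test and a correction it does become global, for vector processes with a scalar numerator, and with an error bound depending only on $m$, $n$ and the number of steps. For feasible data the corrections stop and the local rate of the original iteration is retained. We have not computed the order in Theorem 8, and the least order at which the Levinson initialization fails remains open.

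## Appendix: An attracting cycle in order three

We prove Lemma 9. For $\sigma>0$, substitute $w=(\sigma-s)/(\sigma+s)$ and multiply polynomials by $(\sigma+s)^3$. Schur polynomials become Hurwitz cubics with nonzero leading coefficient $a_3$. Spectral factorization becomes reflection of zeros into the left half-plane. Formula (13) is unchanged, with $\mu$ carried by $i\mathbb R\cup\{\infty\}$.

For $\tau>0$ take
$$\langle a,v\rangle=a(0)v(0)+\operatorname{Re}\big(a(i)\overline{v(i)}\big)+\tau a_3v_3 .$$
For every $\sigma$, this form comes from a symmetric measure with four atoms on $\mathbb T$, hence from a Toeplitz matrix $T>0$. The basis $1+s^2,\ s^2,\ s,\ s(1+s^2)$ is orthogonal, with squared norms $1,1,1,\tau$.

Scale polynomials so that $|a(i)|=1$, and use the coordinates $(r,u,z)$ given by
$$a=r(1+s^2)+us^2+cs+zs(1+s^2),\qquad r>0,\quad0<u<1,\quad c=\sqrt{1-u^2}.$$

Let $\beta=9/83$ and $\alpha=-5/4-81/83$. For small $\varepsilon>0$, let $\mu$ give total masses $1,\frac12,\frac12$ to the pairs $\pm i\sqrt x$ with
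$$x=\varepsilon\beta,\qquad x=1-\varepsilon\alpha+\sqrt\varepsilon,\qquad x=1-\varepsilon\alpha-\sqrt\varepsilon .$$
If $h(x)=\operatorname{Re}(v/a)(i\sqrt x)$, then
$$\int\frac va\,d\mu=h(0)+h(1)+\varepsilon\big[\beta h'(0)-\alpha h'(1)+\tfrac12h''(1)\big]+O(\varepsilon^2). \tag{15}$$
The left side is even in $\sqrt\varepsilon$, so it is analytic in $(r,u,z,\varepsilon)$, also at $\varepsilon=0$.

### One step

Let $z=0$ and $f=F(a)$. With $e(x)=r-(r+u)x$, the test polynomials $r(1+s^2)$ and $s(1+s^2)$ give
$$h=\frac{r(1-x)e}{e^2+c^2x}\qquad\text{and}\qquad h=\frac{cx(1-x)}{e^2+c^2x},$$
respectively. By (15), up to $O(\varepsilon^2)$,
$$rf(0)=1+\varepsilon G,\qquad\tau f_3=\varepsilon cD,$$
where
$$D=\alpha+2ru+u^2+\frac\beta{r^2},\qquad G=r^2-ruD+\beta\Big(\frac{2u}r-\frac{1-u^2}{r^2}\Big).$$
The test polynomials $a$ and $sa$ give the integrals $2$ and $0$. Hence
$$f(i)/a(i)=1-\varepsilon G-i\varepsilon(r+u)cD+O(\varepsilon^2).$$

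At $\varepsilon=0$, $f$ is a Hurwitz quadratic with leading coefficient $1/r+u$. For small $\varepsilon$ it is a Hurwitz quadratic times $1+\chi s$, where $\chi=f_3/(1/r+u)+O(\varepsilon^2)$.

If $D>0$, no zero is reflected. If $D<0$, reflection replaces $1+\chi s$ by $1-\chi s$. This preserves $f(0)$ and $|f(i)|$ and adds $-2\arctan\chi$ to $\arg f(i)$. Since $u=-\cos\arg a(i)$, one step gives $z'=O(\varepsilon)$ and, up to $O(\varepsilon^2)$,
$$r'=\frac{1+2\varepsilon G}r,\qquad u'=u-\varepsilon c^2D\Big[r+u+\frac{2\cdot\mathbf 1_{\{D<0\}}}{\tau(1/r+u)}\Big]. \tag{16}$$

Both branches, with and without reflection, extend analytically to small $z$ and $\varepsilon$ of either sign. At $\varepsilon=0$ both equal $(r,u,z)\mapsto(1/r,u,0)$.

### Two steps

Put $D_1=D(r,u)$ and $D_2=D(1/r,u)$. Direct computation gives
$$D_1-D_2=(r-\tfrac1r)\big(2u-\beta(r+\tfrac1r)\big),\qquad G(r,u)-G(\tfrac1r,u)=(r-\tfrac1r)(W-uD_2),$$
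where
$$W=r(1-2u^2)+\tfrac1r+\beta\big[u(r^2-1)+(1-u^2)(r+\tfrac1r)\big].$$

Apply the branch without reflection and then the branch with reflection. The composite has the form
$$(r,u,z)\mapsto\big((r,u)+\varepsilon X,\ \varepsilon Z\big),$$
with $X$ and $Z$ analytic in $(r,u,z,\varepsilon)$. By (16), at $z=\varepsilon=0$,
$$X=-\Big(2(r^2-1)V_1,\ \frac{2c^2}{\tau(r+u)}V_2\Big),$$
$$V_1=W-uD_2,\qquad V_2=D_2+\tfrac\tau2(r+u)\big[(r+u)D_1+(\tfrac1r+u)D_2\big].$$

At $(r,u)=(3,\frac56)$ we have $W=D_2=0$, $D_1>0$, and
$$\partial_rW=\tfrac{107}{1494},\qquad\partial_uW=-\tfrac{808}{83},\qquad\partial_rD_2=\tfrac{1043}{2241},\qquad\partial_uD_2=\tfrac73 .$$
For $\tau=0$, the Jacobian determinant of $(V_1,V_2)$ at this point is $\partial_rW\,\partial_uD_2-\partial_uW\,\partial_rD_2>0$. So for small $\tau>0$ there is a nearby zero of $(V_1,V_2)$. At that zero, $V_2=0$ forces $D_2<0<D_1$.

The Jacobian of $X$ in $(r,u)$ at the zero has positive determinant, and its trace tends to $-\infty$ as $\tau\to0$. Fix $\tau$ so small that its eigenvalues $\lambda_1,\lambda_2$ have negative real parts.

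The implicit function theorem, applied to $X=0$ and $z=\varepsilon Z$, gives a fixed point of the composite for small $\varepsilon>0$. The eigenvalues of its Jacobian there are $1+\varepsilon\lambda_j+o(\varepsilon)$, $j=1,2$, and one of size $O(\varepsilon)$. All three lie inside the unit circle.

Since $D_2<0<D_1$, the chosen branches agree with $\Psi$ near the two points. We have thus found an attracting cycle of Hurwitz cubics, with $r$ near $3$ and near $1/3$. At both points $z>0$, and $F(a)$ has no zeros on $i\mathbb R\cup\{\infty\}$. Fix such an $\varepsilon$, small enough that $\mu$ has no atom at $\pm i$.

### The Levinson starting point

The point $w=0$ corresponds to $s=\sigma$. So the Levinson polynomial is proportional to the reproducing kernel
$$k_\sigma(s)=(1+\sigma^2)(1+s^2)+\sigma^2s^2+\sigma s+\tau^{-1}\sigma(1+\sigma^2)\,s(1+s^2).$$

For $p,p'>0$ and $\xi\in\mathbb R$, add to $\mu$ a mass $\sigma p'$ at $\infty$ and masses $\sigma p/2$ at $\pm i\sqrt{1-\sigma\xi}$. At the latter two points $k_\sigma=\sigma(\xi\pm i)+O(\sigma^2)$. By symmetry, the original measure satisfies
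$$\int\frac v{1+s^2}\,d\mu=2v(0)+e_0\operatorname{Re}v(i)$$
for a real constant $e_0$. Hence, by (13), as $\sigma\to0$ the new $F(k_\sigma)$ tends to the cubic $f$ with
$$f(0)=2,\qquad f(i)=e_0+\frac p{\xi-i},\qquad f_3=p' .$$

A point $a$ of the cycle has $a(0)>0$, $\operatorname{Im}a(i)>0$ and $a_3>0$. We can therefore choose $p,p',\xi$ so that $f$ is a multiple of $a$.

Near the cycle, the added masses change $F$ by $O(\sigma)$ in $C^1$. The cycle thus persists and attracts a neighborhood that does not depend on $\sigma$. For small $\sigma$ the first iterate $\Psi(k_\sigma)$ lies in this neighborhood, and $F(k_\sigma)$ is itself Hurwitz. This proves Lemma 9. ∎
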